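\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bp}{\mathbf{p}}
\newcommand{\bl}{\bm{\lambda}}\newcommand{\bD}{\bm{\Delta}}
\newcommand{\X}{\mathcal{X}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}^{\rm d}_T}
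\newcommand{\Fit}{\mathrm{Fit}^{\rm d}_T}
\allowdisplaybreaks

\begin{document}

\title{A Second-Order Minimax Rate for Dynamic Regret and Fit in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online convex optimization (OCO) with time-varying long-term constraints, existing bounds on dynamic regret and dynamic fit are of first order: they grow with the path length of the per-slot minimizers or with the accumulated variation of the functions. This paper shows that the true cost of non-stationarity is of second order. An anchored online saddle-point (AOSP) method is developed whose regret and fit are $\cO(\Gamma_T)$, where the main term of $\Gamma_T$ is a sum of \emph{products} of minimizer displacements and slope changes. AOSP needs no smoothness, strong convexity or Slater condition, and no prior knowledge of the horizon or the variations. Under Slater's condition, the fit can be made bounded, and zero at all but finitely many horizons, with the same order of regret. If the environment changes by $\cO(T^{\beta-1})$ per slot, the regret $\cO(T^{(1+\beta)/2})$ and fit $\cO(T^{1-\beta})$ of Chen, Ling and Giannakis become $\cO(1+T^{2\beta-1})$ and $\cO(1)$. For every prescribed collection of displacements and slope changes, a lower bound on regret plus fit matches $\Gamma_T$ up to an absolute constant. It already holds for resource allocation at a single server.
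\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models a learner who must act before seeing the cost of the action \cite{zinkevich}. In network resource allocation the constraints are also unknown in advance, but unserved work can be buffered, so they need only hold in the long term. Chen, Ling and Giannakis \cite{chen} assessed learners in this setting by \emph{dynamic regret}, the excess cost over the per-slot minimizers, and \emph{dynamic fit}, the net accumulated violation. Let $V_x$ be the path length of the minimizers and $V_g$ the accumulated variation of the constraints. When both are $\cO(T^\beta)$ for a known $\beta$, their modified online saddle-point (MOSP) method has regret $\cO(T^{(1+\beta)/2})$ and fit $\cO(T^{1-\beta})$. This requires a Slater margin larger than every one-slot change of the constraints.

Later work relaxed the assumptions and improved the bounds. Cao and Liu \cite{cao} and Yi et al.\ \cite{yi} obtained bounds that do not involve $V_g$. Liu et al.\ \cite{liu} proved regret $\cO(\max\{\sqrt{TV_x},V_g\})$ and fit $\cO(\max\{\sqrt T,V_g\})$ without Slater's condition, and bounded fit under a margin condition like that of \cite{chen}. Supantha and Sinha \cite{supantha} bounded both the regret and the stricter sum of clipped violations by $\cO(\sqrt{T(1+V_x)})$, and also treated arbitrary feasible comparators. Slowly varying constraints are studied in \cite{hamoud,xliu}, and predictions are exploited in \cite{anderson,lekeufack,abdullah}. For known path length, the dynamic bounds in \cite{lekeufack,abdullah} have the form $\sqrt{(1+V_x)E_T}$ up to logarithms, with $E_T$ a sum of squared gradient prediction errors.

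When the functions are revealed in full, there is a further baseline to beat. The \emph{lag rule} plays the previous minimizer. Its regret is linear in the smaller of the path length and the function variation \cite{jadbabaie,yang,zhao}, and the same arguments bound its fit. All the bounds above involve a first-order measure of change. Bounds in the \emph{squared} path length are known without long-term constraints \cite{zhang,zhao}, but they need smooth costs with small gradients at the minimizers. An active resource constraint typically violates this condition.

\begin{table}[t]
\centering
\caption{Orders of the guarantees when minimizers, function values and slopes change by $\cO(T^{\beta-1})$ per slot, $0\le\beta<1$}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
Reference & Dynamic regret & Dynamic fit & Slater's condition\\ \hline
\cite{chen} & $T^{(1+\beta)/2}$ & $T^{1-\beta}$ & Yes, strengthened\\
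\cite[Theorem 1]{liu} & $T^{(1+\beta)/2}$ & $T^{\max\{1/2,\beta\}}$ & No\\
\cite{supantha} & $T^{(1+\beta)/2}$ & $T^{(1+\beta)/2}$ & No\\
Lag rule, cf.\ \cite{yang,zhao} & $T^{\beta}$ & $T^{\beta}$ & No\\ \hline
Theorem \ref{thm1} & $1+T^{2\beta-1}$ & $1+T^{2\beta-1}$ & No\\
Theorem \ref{thm2} & $1+T^{2\beta-1}$ & $1$ & Yes\\ \hline
Theorem \ref{thm3} & \multicolumn{2}{c|}{Sum is $\Omega(1+T^{2\beta-1})$} & With or without\\ \hline
\end{tabular}
\end{table}

The present paper removes the first-order dependence. Let $d_t$ be the displacement of the minimizer in slot $t$, and $v_t$ the change in the slopes of the cost and constraints. We identify a quantity $\Gamma_T$ that governs the problem and satisfies
\[
\Gamma_T\le 2+\min\big\{3\|\bd\|_1,\ 2\|\bv\|_1,\ \|\bd\|_2(1+\|\bv\|_2)\big\}.
\]
Table \ref{tab} compares the resulting rates with earlier ones. The contributions are as follows.
\begin{enumerate}
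\item[c1)] We develop an anchored online saddle-point (AOSP) method with regret and fit $\cO(\Gamma_T)$ for all Lipschitz convex costs and constraints. The bound is dimension-free and has no logarithmic factors.
\item[c2)] Under the plain Slater condition, with unknown margin, we reduce the fit to $\cO(1)$ and keep the regret $\cO(\Gamma_T)$. For Lipschitz constraints, this improves the rates in both Theorem 1 and Theorem 2 of \cite{chen}.
\item[c3)] We prove that $\Gamma_T$ is the minimax rate of regret plus fit for all prescribed lists of values $d_t$ and $v_t$. Hence no bound that ignores the order of these values, such as one in terms of their $\ell_q$ norms or the numbers of switches, can be better by more than an absolute constant.
\end{enumerate}

\emph{Outline}. Section II sets up the problem and the metrics. Section III presents AOSP, its guarantees and the lower bound. Section IV treats network resource allocation, and Section V concludes. The main proofs are in the Appendix.

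\emph{Notation}. $\|\cdot\|$ is the Euclidean norm, $[\cdot]^+$ the entry-wise positive part, and $\mathcal P_{\Lambda}$ the projection onto $\Lambda$. The Lipschitz constant of a map on $\X$ is $\mathrm{Lip}(\cdot)$, and $\mathbb I\{\cdot\}$ is an indicator. Vector inequalities hold entry-wise.

\section{OCO with Time-varying Long-term Constraints}

This section recalls the model of \cite{chen} and defines the variation measure $\Gamma_T$.

\subsection{Problem formulation}

In slot $t$, the learner picks $\bx_t$ from a known convex set $\X\subset\mathbb R^I$. Nature, which may have seen $\bx_t$, then reveals a cost $f_t:\X\to\mathbb R$ and a constraint function $\bg_t:\X\to\mathbb R^m$. The learner wants a small total cost subject to $\sum_t\bg_t(\bx_t)\le\mathbf 0$. The benchmark consists of the per-slot minimizers
\begin{equation}\label{slot}
\bx_t^*\in\arg\min_{\bx\in\X}\ f_t(\bx)\quad\text{s.t.}\quad\bg_t(\bx)\le\mathbf 0 .
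\end{equation}
The learner can compute $\bx_t^*$ after slot $t$. If there are ties, $\bx_t^*$ denotes the minimizer it computes.

\subsection{Performance and variation metrics}

The dynamic regret and fit are
\begin{equation}
\Reg:=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx_t^*)\big),\qquad
\Fit:=\Big\|\Big[\sum_{t=1}^T\bg_t(\bx_t)\Big]^+\Big\| .
\end{equation}
We stack the cost and constraints, and write
\[
\bh_t:=[f_t,\bg_t^\top]^\top,\qquad \bD_t:=\bh_t-\bh_{t-1},\qquad \br_t:=\bh_t(\bx_t)-\bh_t(\bx_t^*).
\]
Since $\bg_t(\bx_t^*)\le\mathbf 0$, both metrics are at most $\|[\sum_{t\le T}\br_t]^+\|$.

Let $R$ bound the diameter of $\X$, and let $G$ bound every $\mathrm{Lip}(\bh_t)$. For $t\ge2$, the \emph{displacement} and the \emph{slope change} are
\begin{equation}
d_t:=\frac{\|\bx_t^*-\bx_{t-1}^*\|}{R}\in[0,1],\qquad v_t:=\frac{\mathrm{Lip}(\bD_t)}{G}\in[0,2].
\end{equation}
Additive constants in $\bg_t$, such as workload arrivals, do not affect $v_t$. Put $\bd:=(d_2,\dots,d_T)$ and $\bv:=(v_2,\dots,v_T)$, so that $V_x=R\|\bd\|_1$. With $d_{(j)}$ and $v_{(j)}$ denoting the $j$th largest entries, define
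\begin{subequations}\label{gamma}
\begin{align}
C_T&:=\sum_{j=1}^{T-1}d_{(j)}v_{(j)},\\
K_T&:=\max\Big\{K\in\{0,1,2,\dots\}:\ \sum_{t=2}^Td_t^2\ge K,\ \ \sum_{t=2}^T\min\{\sqrt K v_t,1\}\ge K\Big\},\label{K}\\
\Gamma_T&:=\Gamma(\bd,\bv):=2+C_T+\sqrt{K_T}.
\end{align}
\end{subequations}
The rearrangement inequality gives $\sum_td_tv_t\le C_T$, and \eqref{K} gives
\begin{equation}\label{Kbound}
\sqrt{K_T}\le\min\{\|\bd\|_2,\|\bv\|_1\}.
\end{equation}
Also, $\Gamma$ does not increase when entries are decreased or slots are deleted.

\section{Anchored Online Saddle-point (AOSP) Method}

This section develops AOSP, bounds its regret and fit, and shows that the bound is optimal. The algorithms are described in units where $G=R=1$. The general case follows by dividing $\bx$ by $R$ and $\bh_t$ by $GR$.

\subsection{Algorithm development}

The lag rule makes an error of order $d_t$ in each slot. Because the fit is a signed sum, such errors can be repaid later. AOSP therefore stays near $\bx_{t-1}^*$ and lets a multiplier steer the repayment. The cost is treated as one more constraint, so the multiplier $\bl$ ranges over
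\[
\Lambda:=\{\bw\in\mathbb R_+^{1+m}:\|\bw\|\le1\},\qquad\text{for which}\quad \|[\bz]^+\|=\max_{\bw\in\Lambda}\bw^\top\bz .
\]
Given $\bl$ and a stepsize $\mu$, a \emph{saddle slot} computes a saddle point $(\bx_t,\bw_t)$ of
\begin{equation}\label{saddle}
\min_{\bx\in\X}\max_{\bw\in\Lambda}\ \bw^\top\big(\bh_{t-1}(\bx)-\bh_{t-1}(\bx_{t-1}^*)\big)+3\psi_t\big(\|\bx-\bx_{t-1}^*\|\big)-\frac{\|\bw-\bl\|^2}{2\mu}.
\end{equation}
It plays $\bx_t$ and, once $\bh_t$ is revealed, updates
\begin{equation}\label{dual}
\bl\leftarrow\mathcal P_\Lambda(\bl+\mu\br_t).
\end{equation}

The shape of the anchor $\psi_t$ is learned from the past. For $a,c\in[0,2]$, let
\[
N_t(a):=\#\{2\le\tau<t:2d_\tau>a\},\qquad M_t(c):=\#\{2\le\tau<t:v_\tau>c\},
\]
and set
\begin{equation}\label{psi}
\psi_t(\rho):=\int_0^\rho\!\!\int_0^2\mathbb I\{N_t(a)\le M_t(c)\}\,{\rm d}c\,{\rm d}a,\qquad\rho\in[0,2].
\end{equation}
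The inner integral is a nonnegative, nondecreasing step function of $a$. Hence $\psi_t$ is convex, nondecreasing and piecewise linear. For convex Lipschitz data, \eqref{saddle} is then a continuous convex-concave problem on compact convex sets, and it has a saddle point.

Repayment has a cost of its own, which is wasted if the slopes hardly change. AOSP thus reverts to the lag rule at times when the Lagrangian gap
\begin{equation}
\gap_t:=\bw_t^\top\bh_t(\bx_t^*)-\min_{\bx\in\X}\bw_t^\top\bh_t(\bx)\ \ge0
\end{equation}
is small. Algorithm \ref{alg1} gives the schedule.

\begin{algorithm}[t]
\caption{Anchored online saddle-point (AOSP) method}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Initialize:} play any $\bx_1\in\X$ and set $\bl=\mathbf 0$. After each slot, record $\bx_t^*$ and, for $t\ge2$, $d_t$ and $v_t$.
\For{cycle $k=1,2,\dots$, with $\mu=\mu_k:=1/\sqrt k$}
\State \emph{Saddle phase:} run \eqref{saddle} and \eqref{dual} in each slot. Stop after the first slot $s$ at which the sum of $d_t^2$ over this phase is at least $1$ and $\gap_s\le\mu$.
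\State \emph{Lag phase:} play $\bx_t=\bx_{t-1}^*$ for $t=s+1,s+2,\dots$. Stop after the first slot $s'$ with $\sum_{t=s+1}^{s'}v_t\ge\mu$.
\State Update $\bl\leftarrow\mathcal P_\Lambda\big(\bl+\mu(\bh_s(\bx_s^*)-\bh_s(\bx_{s'}^*))\big)$.\label{lagupdate}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients are known. Controlling a vector sum by online learning over $\Lambda$ is the reduction from Blackwell approachability in \cite{abernethy}. The multiplier step is an optimistic gradient step \cite{chiang,rakhlin}. Implicit saddle steps go back to \cite{rockafellar} and are used with predicted payoffs in \cite{meng}. What is new here is the anchor at $\bx_{t-1}^*$ with the learned shape \eqref{psi}, and the alternation of phases driven by $\gap_t$. They produce the terms $C_T$ and $\sqrt{K_T}$, respectively.
\end{remark}

\begin{remark}
AOSP follows the protocol of \cite{chen} but computes more than MOSP, which uses $\bg_t$ and only one gradient of $f_t$. Proposition \ref{prop} gives a one-gradient version for smooth, strongly convex costs. If $v_t$ is hard to evaluate, any upper bound in $[0,2]$ available after slot $t$ may replace it, both in the algorithm and in \eqref{gamma}.
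\end{remark}

\subsection{Performance analysis}

We use the following conditions.

\begin{assumption}\label{a1}
For every $t$, $f_t$ and the entries of $\bg_t$ are convex, and \eqref{slot} is feasible.
\end{assumption}
\begin{assumption}\label{a2}
For every $t$, $\mathrm{Lip}(\bh_t)\le G$.
\end{assumption}
\begin{assumption}\label{a3}
The set $\X$ is compact and convex, with diameter at most $R$.
\end{assumption}
\begin{assumption}\label{a4}
There exist $\epsilon>0$ and $\tilde\bx\in\X$, both unknown to the learner, with $\bg_t(\tilde\bx)\le-\epsilon\mathbf 1$ for all $t$.
\end{assumption}

Assumption \ref{a2} asks for Lipschitz constraints, as do \cite{liu,supantha}, whereas \cite{chen} asks for bounded ones. It holds in the network model of \cite{chen}. We never require $\epsilon$ to exceed the variation of the constraints, and the main result does not use Assumption \ref{a4} at all.

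\begin{theorem}\label{thm1}
Under Assumptions \ref{a1}--\ref{a3}, AOSP satisfies, for every $T\ge1$,
\begin{equation}\label{main}
\max\{\Reg,\Fit\}\le\Big\|\Big[\sum_{t=1}^T\br_t\Big]^+\Big\|\le14\,GR\,\Gamma_T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}

Under Slater's condition, the learner can also build up slack before spending it. Algorithm \ref{alg2} does so with a doubling schedule. Separate phases for performance and for feasibility also appear in \cite{castiglioni}.

\begin{algorithm}[t]
\caption{AOSP with reserves}\label{alg2}
\begin{algorithmic}[1]
\For{epoch $j=1,2,\dots$}
\State \emph{Reserve phase:} from any point of $\X$, run projected subgradient descent on $\phi_t:=\max_ig_t^i$, with stepsize $1/\sqrt n$ in the $n$th slot of the phase. Stop once the sum of $\phi_t(\bx_t)$ over the phase is at most $-2^{j+2}$.
\State \emph{Tracking phase:} run a fresh copy of Algorithm \ref{alg1}. Stop once $\|[\sum\br_t]^+\|\ge2^j$, with the sum taken over the phase.
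\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} hold, and put $\gamma:=GR/\epsilon$. For every $T\ge1$, Algorithm \ref{alg2} satisfies
\begin{equation}
\Reg\le GR\Big(112(1+4\gamma)\Gamma_T+\tfrac94\gamma^2\log_2(28\Gamma_T)\Big),\qquad
\Fit\le\tfrac9{16}\sqrt m\,\gamma\,GR .
\end{equation}
Moreover, $\Fit=0$ for all but at most $\frac94\gamma^2\log_2(2+\gamma)$ values of $T$.
\end{theorem}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

The next corollary expresses these guarantees in familiar measures.

\begin{corollary}\label{cor1}
For all $q,q'\in[1,\infty]$ with $1/q+1/q'=1$,
\begin{equation}
\Gamma_T\le2+\|\bd\|_q\|\bv\|_{q'}+\min\{\|\bd\|_2,\|\bv\|_1\}.
\end{equation}
In particular, the regret and fit in Theorem \ref{thm1} and the regret in Theorem \ref{thm2} are
\begin{equation}\label{three}
\cO\Big(1+\min\big\{\|\bd\|_1,\ \|\bv\|_1,\ \|\bd\|_2(1+\|\bv\|_2)\big\}\Big).
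\end{equation}
If $d_t,v_t=\cO(T^{\beta-1})$ uniformly in $t$, they are $\cO(1+T^{2\beta-1})$.
\end{corollary}
\begin{proof}
Apply H\"older's inequality to $C_T$ and use \eqref{Kbound}. The choices $q=1,\infty,2$ give \eqref{three}. In the last case, $\|\bd\|_2$ and $\|\bv\|_2$ are $\cO(T^{\beta-1/2})$.
\end{proof}

For any stepsizes, the regret bound of \cite[Theorem 2]{chen} is at least of order $\sqrt{T(1+V_x)}$. Since $V_x\le RT$, the first term in \eqref{three} is never of larger order, however the slopes change. The third term shows that regret and fit can both stay \emph{bounded} while the path length and the function variation grow like $\sqrt T$.

A second-order rate is also available from one cost gradient per slot. Fix $\bu_0\in\X$, define
\[
\tilde f_t(\bx):=f_t(\bu_{t-1})+\nabla^\top f_t(\bu_{t-1})(\bx-\bu_{t-1})+\tfrac L2\|\bx-\bu_{t-1}\|^2,
\]
and let $\bu_t$ minimize $\tilde f_t$ over $\{\bx\in\X:\bg_t(\bx)\le\mathbf 0\}$. The constant $f_t(\bu_{t-1})$ has no effect on AOSP.

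\begin{proposition}\label{prop}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\X$ have nonempty interior, and let each $f_t$ be $\sigma$-strongly convex with $L$-Lipschitz gradient. Run AOSP on $(\tilde f_t,\bg_t)$, with $G+2LR$ in place of $G$. Then, for the original problem,
\[
\max\{\Reg,\Fit\}=\cO\big(1+\min\{\|\bd\|_1,\ \|\bd\|_2^2+\|\bv\|_2^2\}\big),
\]
with a constant depending only on $G$, $R$, $L$ and $\sigma$.
\end{proposition}
\begin{proof}
See Appendix \ref{app4}.
\end{proof}

\subsection{Beyond upper bounds}

Both $C_T$ and $\sqrt{K_T}$ are necessary. Given lists $\bar\bd\in[0,1]^{T-1}$ and $\bar\bv\in[0,2]^{T-1}$, call an instance \emph{dominated} if $d_{(j)}\le\bar d_{(j)}$ and $v_{(j)}\le\bar v_{(j)}$ for all $j$.

\begin{theorem}\label{thm3}
For every $T$, $\bar\bd$ and $\bar\bv$, and every possibly randomized learner, there is a dominated instance with $I=m=1$ that satisfies Assumptions \ref{a1}--\ref{a4} and
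\begin{equation}
\E\big[\Reg+\Fit\big]\ge2^{-18}\,GR\,\Gamma(\bar\bd,\bar\bv).
\end{equation}
The instance is fixed in advance and has unique minimizers. It has $\epsilon=GR/6$ and $|g_{t+1}-g_t|\le GR/8$, so it also meets the margin condition of \cite{chen}.
\end{theorem}
\begin{proof}
See Appendix \ref{app3}.
\end{proof}

By Theorems \ref{thm1} and \ref{thm3}, the minimax value of $\Reg+\Fit$ over dominated instances is $\Theta(GR\,\Gamma(\bar\bd,\bar\bv))$, with absolute constants. For example, take $n=T-1$ and speed limits $d_t\le\delta$ and $v_t\le\nu$. Then \eqref{K} evaluates to $\lfloor\min\{n\delta^2,n^2\nu^2\}\rfloor$, and the minimax value is
\[
\Theta\Big(GR\big(1+n\delta\nu+\min\{\delta\sqrt n,\ n\nu\}\big)\Big).
\]

\section{Application to Network Resource Allocation}

This section applies the results to the cloud network of \cite{chen} and explains where the gain comes from.

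\subsection{Online workload routing}

Mapping node $j$ sends workload $x^{jk}$ to data center $k$, which serves the amount $y^k\in[0,\bar y^k]$. These variables form a vector $\bx$ in a box $\X$. With incidence matrix $\mathbf A$, arrivals $\bb_t$ and energy prices $\bp_t$, the model simulated in \cite{chen} is
\begin{equation}\label{net}
\bg_t(\bx)=\mathbf A\bx+\bb_t,\qquad f_t(\bx)=\sum_kp_t^k(y^k)^2+\sum_{j,k}c^{jk}(x^{jk})^2 .
\end{equation}
Here $Gv_t=2\big(\sum_k(\bar y^k)^2(p_t^k-p_{t-1}^k)^2\big)^{1/2}$ is explicit and does not depend on the arrivals.

\begin{corollary}
In \eqref{net}, let $c^{jk}>0$, let the prices lie in a fixed compact subset of $(0,\infty)$, and let Assumption \ref{a4} hold. Then Algorithm \ref{alg2} has $\Fit=\cO(1)$ and
\[
\Reg=\cO\Big(1+\min\Big\{\sum_{t=2}^T\|\bp_t-\bp_{t-1}\|,\ \sum_{t=2}^T\big(\|\bp_t-\bp_{t-1}\|^2+\|\bb_t-\bb_{t-1}\|^2\big)\Big\}\Big),
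\]
with constants depending on the network, the price range and $\epsilon$.
\end{corollary}
\begin{proof}
By \eqref{three}, it suffices to show $d_t=\cO(\|\bp_t-\bp_{t-1}\|+\|\bb_t-\bb_{t-1}\|)$. For fixed arrivals, uniform strong convexity makes the minimizer Lipschitz in the prices. For fixed prices, write the cost as $\bx^\top\mathbf Q\bx$. By the optimality conditions and Carath\'eodory's theorem, the minimizer is $\mathbf Q^{-1}\mathbf B^\top(\mathbf B\mathbf Q^{-1}\mathbf B^\top)^{-1}\mathbf c$, where $\mathbf B\bx=\mathbf c$ is some linearly independent set of active constraints. Each of the finitely many such sets is valid on a closed polyhedron of arrivals, and these polyhedra cover the segment from $\bb_{t-1}$ to $\bb_t$. The matrices multiplying $\mathbf c$ are bounded over the price range, which gives the Lipschitz bound in the arrivals.
\end{proof}

\begin{remark}
The proof of the second inequality in \eqref{main} uses neither the optimality nor the feasibility of $\bx_t^*$. It holds for any reference sequence in $\X$ that is revealed at the end of each slot. One example is the stochastic dual gradient policy discussed in \cite{chen}, which must see the current prices and arrivals before acting. AOSP imitates such a policy causally. Its extra cost and violation are at most $14GR\,\Gamma_T$, with $\bd$ now measured along that policy's decisions.
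\end{remark}

\subsection{Revisiting the lag rule}

Consider one server, with $\X=[0,1]$, $g_t(x)=(b_t-x)/2$ and $f_t(x)=p_tx/2$, so that $x_t^*=b_t$. Take $T=P^2$ for an integer $P\ge3$, put $\delta=2\pi/P$, and let
\[
b_t=\tfrac12+\tfrac18\cos\delta t,\qquad p_t=\tfrac12+\tfrac14\sin\delta t .
\]
The lag rule, started at $b_0$, has regret $\frac12\sum_tp_t(b_{t-1}-b_t)=T\sin(\delta)/128=\Theta(\sqrt T)$. It falls behind when energy is cheap and catches up when energy is expensive. The regret bound of \cite{chen} is at best of order $T^{3/4}$. Since $d_t,v_t\le\delta/8$, AOSP has regret and fit $\cO(1)$.

\begin{remark}
The gain depends on the ability to buffer work. In the same model, take $p_t=1/2$ and $b_t=1/2\pm\delta/8$, with independent fair signs and any $\delta\in[0,1]$. Then $\Gamma_T=2$. Yet for every learner,
\[
\E\Big[\Reg+\sum_t[g_t(x_t)]^+\Big]=\tfrac14\sum_t\E|x_t-b_t|\ge T\delta/32 .
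\]
So the path length cannot be removed if the fit is replaced by the sum of clipped violations.
\end{remark}

\section{Concluding Remarks}

The minimax value of dynamic regret plus dynamic fit has been determined, up to an absolute constant, for arbitrary lists of displacements and slope changes. Its main term is a product of the two kinds of change, and one algorithm attains it without knowing either in advance. Under Slater's condition, the same order of regret is compatible with a fit that is eventually zero. The guarantees concern the per-slot minimizers, or other observable references, and use the revealed functions in a centralized way. Whether a decentralized recursion as light as MOSP can attain them is left open.

\appendix

Except in Appendix \ref{app4}, we take $G=R=1$. For a fixed $\bw\in\Lambda$ and a multiplier update from $\bl$ to $\bl^+$ with stepsize $\mu$, write
\[
D(\bl,\bl^+):=\frac{\|\bw-\bl\|^2-\|\bw-\bl^+\|^2}{2\mu}.
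\]
We first prove three lemmas, which treat the anchor, a saddle slot and a lag phase.

\begin{lemma}\label{lem1}
Let $\chi_t(v):=\int_0^v\int_0^2\mathbb I\{N_t(a)>M_t(c)\}\,{\rm d}a\,{\rm d}c$. Then $\rho v\le\psi_t(\rho)+\chi_t(v)$ for all $\rho,v\in[0,2]$, and
\begin{equation}\label{anchor}
\sum_{t=2}^T\big(\psi_t(2d_t)+\chi_t(v_t)\big)\le4C_T+4 .
\end{equation}
\end{lemma}
\begin{proof}
Every point $(a,c)$ of $[0,\rho]\times[0,v]$ is counted in $\psi_t(\rho)$ or in $\chi_t(v)$. This proves the first claim.

The sum in \eqref{anchor} is the integral over $(a,c)\in[0,2]^2$ of the number of slots of type (i) plus the number of type (ii), where
\[
\text{(i) } 2d_t>a\text{ and }N_t(a)\le M_t(c),\qquad\text{(ii) } v_t>c\text{ and }N_t(a)>M_t(c).
\]
Put $N:=N_{T+1}(a)$ and $M:=M_{T+1}(c)$. A slot of type (i) increments $N_t(a)$. The values of $N_t(a)$ at these slots are therefore distinct, and they lie in $\{0,\dots,\min\{N-1,M\}\}$. Likewise, the values of $M_t(c)$ at slots of type (ii) are distinct and lie in $\{0,\dots,\min\{N,M\}-1\}$. The integrand is thus at most $2\min\{N,M\}+1$. Finally,
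\[
\min\{N,M\}=\sum_j\mathbb I\{2d_{(j)}>a\}\,\mathbb I\{v_{(j)}>c\},
\]
whose integral is $2C_T$.
\end{proof}

\begin{lemma}\label{lem2}
In a saddle slot $t$ that updates $\bl$ to $\bl^+$, we have $\|\bl^+-\bw_t\|\le2\mu$ and, for all $\bw\in\Lambda$,
\begin{equation}\label{slotbound}
\bw^\top\br_t\le D(\bl,\bl^+)+3\psi_t(2d_t)+3\chi_t(v_t)+2d_tv_t+d_t(\mu d_t-\gap_t).
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho:=\|\bx_t-\bx_{t-1}^*\|\le1$ and $\hat\br:=\bh_{t-1}(\bx_t)-\bh_{t-1}(\bx_{t-1}^*)$. Maximizing \eqref{saddle} over $\bw$ gives $\bw_t=\mathcal P_\Lambda(\bl+\mu\hat\br)$. Projections are non-expansive and $\|\br_t\|,\|\hat\br\|\le1$, so the first claim holds.

The optimality conditions of the two projections, and Young's inequality, give
\begin{align*}
2\mu(\bw-\bl^+)^\top\br_t&\le\|\bw-\bl\|^2-\|\bw-\bl^+\|^2-\|\bl^+-\bl\|^2,\\
2\mu(\bl^+-\bw_t)^\top\hat\br&\le\|\bl^+-\bl\|^2-\|\bl^+-\bw_t\|^2,\\
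2\mu(\bl^+-\bw_t)^\top(\br_t-\hat\br)&\le\|\bl^+-\bw_t\|^2+\mu^2\|\br_t-\hat\br\|^2 .
\end{align*}
The vector $\br_t-\hat\br=\bD_t(\bx_t)-\bD_t(\bx_{t-1}^*)+\bh_t(\bx_{t-1}^*)-\bh_t(\bx_t^*)$ has norm at most $v_t\rho+d_t$. Adding the three inequalities and using $\mu v_t\rho\le2$, we obtain
\begin{equation}\label{dualpart}
(\bw-\bw_t)^\top\br_t\le D(\bl,\bl^+)+\mu v_t^2\rho^2+\mu d_t^2\le D(\bl,\bl^+)+2v_t\rho+\mu d_t^2 .
\end{equation}

Next, let $\bz$ minimize $\bw_t^\top\bh_t$ over $\X$, and put $\by:=(1-d_t)\bx_t^*+d_t\bz\in\X$. Then $\|\by-\bx_{t-1}^*\|\le2d_t$, and
\begin{align}
\bw_t^\top\br_t&\stackrel{(a)}{\le}\bw_t^\top\big(\bh_t(\bx_t)-\bh_t(\by)\big)-d_t\,\gap_t\nonumber\\
&\stackrel{(b)}{\le}\bw_t^\top\big(\bh_{t-1}(\bx_t)-\bh_{t-1}(\by)\big)+v_t(\rho+2d_t)-d_t\,\gap_t\nonumber\\
&\stackrel{(c)}{\le}3\psi_t(2d_t)-3\psi_t(\rho)+v_t(\rho+2d_t)-d_t\,\gap_t .\label{primalpart}
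\end{align}
Here (a) is convexity of $\bw_t^\top\bh_t$, and (b) uses $\|\bw_t\|\le1$ and $\|\bx_t-\by\|\le\rho+2d_t$. Step (c) holds because $\bx_t$ minimizes \eqref{saddle} at $\bw=\bw_t$ and $\psi_t$ is nondecreasing. Add \eqref{dualpart} and \eqref{primalpart}, and use $3v_t\rho-3\psi_t(\rho)\le3\chi_t(v_t)$ from Lemma \ref{lem1}.
\end{proof}

\begin{lemma}\label{lem3}
Let $s+1,\dots,s'$ be a lag phase or a nonempty initial part of one. Let $\bl$ be the multiplier after slot $s$, and let $\bl^+$ be given by line \ref{lagupdate} of Algorithm \ref{alg1} for this $s'$. Then, for all $\bw\in\Lambda$,
\[
\sum_{t=s+1}^{s'}\bw^\top\br_t\le D(\bl,\bl^+)+\tfrac92\mu+d_{s'}v_{s'} .
\]
\end{lemma}
\begin{proof}
Put $\bz:=\bh_s(\bx_s^*)-\bh_s(\bx_{s'}^*)$, so that $\|\bz\|\le1$. Since $\bx_t=\bx_{t-1}^*$, summation by parts gives
\[
\sum_{t=s+1}^{s'}\br_t=\bz+\sum_{t=s+1}^{s'}\big(\bD_t(\bx_{t-1}^*)-\bD_t(\bx_{s'}^*)\big).
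\]
The phase did not stop before $s'$, so $\sum_{t=s+1}^{s'-1}v_t<\mu$. The last sum above therefore has norm at most $\mu+d_{s'}v_{s'}$.

Expanding $\|\bw-\bl^+\|^2\le\|\bw-\bl-\mu\bz\|^2$ gives $\bw^\top\bz\le\bl^\top\bz+D(\bl,\bl^+)+\mu/2$. By Lemma \ref{lem2} and the stopping rule of the saddle phase,
\[
\bl^\top\bz\le\bw_s^\top\bz+2\mu\le\gap_s+2\mu\le3\mu .
\]
Adding these bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{app1}

Fix $\bw\in\Lambda$. Slot $1$ contributes $\bw^\top\br_1\le1$, so assume $T\ge2$, and let $\bar k$ be the cycle containing slot $T$. We sum Lemmas \ref{lem2} and \ref{lem3} over all phases, truncated at $T$.

Consider the terms $d_t(\mu_kd_t-\gap_t)$ in the saddle phase of cycle $k$. The slots at whose end the running sum of $d_t^2$ is still below $1$ contribute at most $\mu_k$ in total. The slot that ends the phase contributes at most $\mu_k$. Every other slot has $\gap_t>\mu_k\ge\mu_kd_t$ and contributes at most $0$. Together with the term $\frac92\mu_k$ of Lemma \ref{lem3}, these terms total at most $\frac{13}2\sum_{k\le\bar k}k^{-1/2}\le13\sqrt{\bar k}$.

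The terms $D$ telescope within each cycle. Let $A_k$ be the value of $\|\bw-\bl\|^2$ at the start of cycle $k$, and $A_{\bar k+1}$ its final value. Points of $\Lambda$ have nonnegative inner products, so $A_k\le2$. Hence
\[
\sum D=\sum_{k=1}^{\bar k}\frac{\sqrt k}{2}(A_k-A_{k+1})\le\sum_{k=1}^{\bar k}\frac{\sqrt k-\sqrt{k-1}}{2}A_k\le\sqrt{\bar k}.
\]
Since $\psi_t,\chi_t\ge0$, Lemma \ref{lem1} bounds the anchor terms by $12C_T+12$. The products $d_tv_t$ contribute at most $2C_T$. Altogether,
\begin{equation}\label{total}
\sum_{t=1}^T\bw^\top\br_t\le13+14C_T+14\sqrt{\bar k}.
\end{equation}

It remains to bound $K:=\bar k-1$. Suppose $K\ge1$. Each of the first $K$ cycles is complete. Its saddle phase has $\sum d_t^2\ge1$. Its lag phase has $\sum v_t\ge1/\sqrt K$, and hence $\sum\min\{\sqrt Kv_t,1\}\ge1$. So $K$ satisfies both conditions in \eqref{K}, and $K\le K_T$. Thus $\sqrt{\bar k}\le1+\sqrt{K_T}$ in all cases, and \eqref{total} is at most $14\Gamma_T$. Maximizing over $\bw\in\Lambda$ gives \eqref{main}. \qed

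\subsection{Proof of Theorem \ref{thm2}}\label{app2}

Now $\gamma=1/\epsilon$. For convex $1$-Lipschitz losses on a set of diameter at most $1$, projected subgradient descent with stepsizes $1/\sqrt n$ and subgradients of norm at most $1$ has static regret at most $\frac32\sqrt n$ after $n$ slots \cite{zinkevich}. Comparing with $\tilde\bx$, the first $n$ slots of a reserve phase satisfy
\begin{equation}\label{reserve}
\sum\phi_t(\bx_t)\le\tfrac32\sqrt n-\epsilon n\le\min\Big\{\tfrac9{16}\gamma,\ \tfrac98\gamma-\tfrac{\epsilon n}2\Big\}.
\end{equation}
The reserve phase of epoch $j$ therefore lasts at most $1+2^{j+3}\gamma+\frac94\gamma^2$ slots, each with regret at most $1$.

Since $\|\br_t\|\le1$, we have $\|[\sum\br_t]^+\|\le2^j+1$ throughout the tracking phase of epoch $j$. If that phase ends by slot $T$, Theorem \ref{thm1} and the monotonicity of $\Gamma$ give $2^j\le14\Gamma_T$. The epoch $J$ containing slot $T$ thus satisfies $2^J\le28\Gamma_T$. The regret bound follows from
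\[
\Reg\le\sum_{j=1}^J\Big(2^j+2+2^{j+3}\gamma+\tfrac94\gamma^2\Big)\le2^{J+2}(1+4\gamma)+\tfrac94\gamma^2J .
\]

For the fit, fix a constraint $i$. A complete reserve phase $j$, followed by any part of its tracking phase, adds at most $-2^{j+2}+2^j+1\le-2^{j+1}$ to $\sum_tg_t^i(\bx_t)$. Hence the fit is zero whenever $T$ lies in a tracking phase. If $T$ is the $n$th slot of the reserve phase of epoch $J$, then
\[
\sum_{t=1}^Tg_t^i(\bx_t)\le-(2^{J+1}-4)+\tfrac32\sqrt n-\epsilon n\le\tfrac9{16}\gamma .
\]
This gives the bound on the fit. The middle expression is positive only if $n<\frac94\gamma^2$ and $2^J<2+\gamma$. There are at most $\frac94\gamma^2\log_2(2+\gamma)$ such pairs $(n,J)$. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{app3}

Let $\bar C$ and $\bar K$ be the quantities in \eqref{gamma} for $(\bar\bd,\bar\bv)$. We use three random instances on $\X=[0,1]$, each driven by fair signs that are independent of one another and of the learner. All have the form
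\begin{equation}\label{family}
g_t(x)=\frac{b_t-x}2,\qquad f_t(x)=\frac{p_t(x-b_t)+\ell_t(x-b_t)}2,\qquad b_t=\frac12+\frac{\xi_t}8 .
\end{equation}
Here $|\xi_t|\le1$, the function $\ell_t\ge0$ is convex with $\ell_t(0)=0$, the price $p_t\in(0,1)$ is a martingale, and the slopes of $f_t$ lie in $[0,1/2]$. Consequently $x_t^*=b_t$ is the unique minimizer, $\mathrm{Lip}(\bh_t)\le1$, $g_t(23/24)\le-1/6$, and $|g_{t+1}-g_t|\le1/8$.

Put $e_t:=x_t-b_t$. Then $\Fit=\frac12[-\sum_te_t]^+\ge-\frac12p_T\sum_te_t$. Conditioning on the learner's randomness and on the signs up to slot $t$ gives $\E[p_Te_t]=\E[p_te_t]$. The linear terms cancel, and
\begin{equation}\label{key}
\E\big[\Reg+\Fit\big]\ge\frac12\sum_{t=1}^T\E\,\ell_t(x_t-b_t).
\end{equation}

\emph{1) The constant term.} Let $p_t=1/2$ and $\ell_t(e)=|e|/2$, and let all $\xi_t$ equal the same fair sign. Then $\bd=\bv=\mathbf 0$, and slot $1$ contributes at least $1/32$ to \eqref{key}.

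\emph{2) The term $\bar C$.} Index both lists in increasing order by $t=2,\dots,T$, and put $\bar d_1=\bar v_1=0$. Let $p_t=1/2$, $\ell_t(e)=\bar v_t|e|/4$, and $\xi_t=\pm\bar d_t$ with a fresh sign in each slot. Then
\[
d_t\le(\bar d_t+\bar d_{t-1})/8\le\bar d_t,\qquad v_t\le(\bar v_t+\bar v_{t-1})/8\le\bar v_t,
\]
so the instance is dominated. Since $\E|x_t-b_t|\ge\bar d_t/8$, the right side of \eqref{key} is at least $\bar C/64$.

\emph{3) The term $\sqrt{\bar K}$.} We show that \eqref{key} can be made at least $2^{-16}\sqrt{\bar K}$. The first instance does this if $\bar K<12$. So let $\bar K\ge12$, which forces $T-1\ge12$. Put $\bar\kappa:=1/\sqrt{\bar K}$ and $n:=\lfloor\bar K/12\rfloor\ge\bar K/24$.

Give an entry $\bar d$ of the first list the weight $\bar d^2$, and an entry $\bar v$ of the second the weight $\min\{\bar v/\bar\kappa,1\}$. By \eqref{K}, each list has total weight at least $\bar K$. Keep the $\lfloor(T-1)/2\rfloor$ largest entries of each list. They have weight at least $\bar K/3$. Grouping them greedily into sets with weight in $[1,2)$ yields at least $\lfloor\bar K/6\rfloor\ge2n$ disjoint groups per list. Each $d$-group has $\sum\bar d\ge\sum\bar d^2\ge1$, and each $v$-group has $\sum\bar v\ge\bar\kappa$.

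Let $\ell_t(e)=\kappa_te^2/2$, and start from $\xi_1=\kappa_1=0$ and $p_1=1/2$. The instance has $n$ rounds of four stages. Each stage uses a new group and has one slot for each of its entries, so at most $T-1$ slots are needed. Parameters not mentioned in a stage stay fixed, as do all parameters after the last round.
\begin{enumerate}
\item[(A)] Using a $v$-group, raise $\kappa_t$ from $0$ to $\bar\kappa$, by at most $\bar v$ per slot.
\item[(B)] Using a $d$-group, set $\xi_t=\xi_{t-1}\pm\bar d/2$ with a fresh sign if $|\xi_{t-1}|<1/2$, and $\xi_t=\xi_{t-1}$ otherwise. Set $p_t=p_{t-1}+\bar\kappa(b_t-b_{t-1})$.
\item[(C)] Using a $v$-group, lower $\kappa_t$ to $0$, by at most $\bar v$ per slot.
\item[(D)] Using a $d$-group, return $\xi_t$ to $0$, by at most $\bar d$ per slot.
\end{enumerate}
If $|p_t-1/2|\ge1/4$ at the start of a round, all parameters are frozen from then on.

We check that the instance is admissible. The price is a martingale and $|\xi_t|\le1$. Also $|p_t-1/2|\le1/4+\bar\kappa/8$ and $|\kappa_t(x-b_t)|\le5\bar\kappa/8$. As $\bar\kappa<1/3$, both $p_t$ and $2f_t'(x)=p_t+\kappa_t(x-b_t)$ lie in $(0,1)$. In stages (A) and (C), $d_t=0$ and $v_t\le\bar v$. In stages (B) and (D), the function $f_t'$ does not change, so $v_t=0$ and $d_t\le\bar d$. No entry is used twice, so every realization is dominated.

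Now condition on a round being executed, and let $\xi$ be the value of $\xi_t$ at the end of its stage (B). Let $\theta$ be the probability that $|\xi|\ge1/2$, so that $\E\xi^2\ge\theta/4$. With probability $1-\theta$ the walk never stops, and its squared increments then sum to at least $1/4$. Orthogonality of martingale increments gives
\[
\sum_{t\in\text{(B)}}\E(\xi_t-\xi_{t-1})^2=\E\xi^2\ge\tfrac14\max\{\theta,1-\theta\}\ge\tfrac18 .
\]
The action $x_t$ is chosen before the sign of slot $t$. In stage (B), therefore, $\E(x_t-b_t)^2\ge\E(\xi_t-\xi_{t-1})^2/64$. An executed round thus contributes at least $\frac{\bar\kappa}4\cdot\frac1{64}\cdot\frac18=\bar\kappa/2048$ to \eqref{key}.

Each round changes the price by at most $\bar\kappa/8$, so $\E(p_T-1/2)^2\le n\bar\kappa^2/64\le1/768$. By Kolmogorov's maximal inequality for martingales, freezing has probability at most $16/768=1/48$. Hence the right side of \eqref{key} is at least
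\[
\frac{47}{48}\cdot\frac{\bar K}{24}\cdot\frac{\bar\kappa}{2048}\ge2^{-16}\sqrt{\bar K}.
\]

The best of the three instances gives at least $2^{-16}\max\{2,\bar C,\sqrt{\bar K}\}\ge2^{-18}\Gamma(\bar\bd,\bar\bv)$. Some realization of its signs attains at least this average, and it is the required instance. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app4}

The gradient of $\tilde f_t-f_t$ has norm at most $2LR$, so the surrogate problem satisfies Assumption \ref{a2} with $G+2LR$. We use a contraction argument like that of \cite{mokhtari}. Put $e_t:=\|\bu_t-\bx_t^*\|$ and $\theta:=\sqrt{1-\sigma/L}<1$. Smoothness and strong convexity give $f_t\le\tilde f_t\le f_t+\frac{L\theta^2}2\|\cdot-\bu_{t-1}\|^2$. Both $\bu_t$ and $\bx_t^*$ are feasible in slot $t$, and $\tilde f_t$ is $L$-strongly convex. Therefore
\begin{equation}\label{contract}
f_t(\bx_t^*)\le\tilde f_t(\bu_t)\le\tilde f_t(\bx_t^*)-\tfrac L2e_t^2\le f_t(\bx_t^*)+\tfrac L2\big(\theta^2\|\bu_{t-1}-\bx_t^*\|^2-e_t^2\big).
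\end{equation}
It follows that $e_t\le\theta(e_{t-1}+Rd_t)$ for $t\ge2$, while $e_1\le R$. For $q=1,2$, the sequence $(e_t)$ thus has $\ell_q$ norm at most $R(1+\|\bd\|_q)/(1-\theta)$. The displacements $\|\bu_t-\bu_{t-1}\|\le e_t+e_{t-1}+Rd_t$ then have $\ell_q$ norm $\cO(1+\|\bd\|_q)$. By \eqref{contract} again,
\begin{equation}\label{surr}
\sum_{t=1}^T\big(\tilde f_t(\bu_t)-f_t(\bx_t^*)\big)=\cO(1+\|\bd\|_2^2).
\end{equation}

Since $\X$ has nonempty interior, $\|\nabla f_t-\nabla f_{t-1}\|\le Gv_t$ on $\X$. So $\tilde f_t-\tilde f_{t-1}$ is affine, with slope of norm at most $Gv_t+2L\|\bu_{t-1}-\bu_{t-2}\|$. The slope changes of the surrogate problem therefore have $\ell_2$ norm $\cO(1+\|\bd\|_2+\|\bv\|_2)$. By Corollary \ref{cor1}, the fit and $\sum_t(\tilde f_t(\bx_t)-\tilde f_t(\bu_t))$ obey the claimed bound. Adding \eqref{surr}, and using $f_t\le\tilde f_t$ and $\|\bd\|_2^2\le\|\bd\|_1$, completes the proof. \qed

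\end{document}
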